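# Submodel Sizes Matter: Reaching the Optimal Error Floor in Federated Learning with Heterogeneous Model Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-heterogeneous federated learning (FL) lets weak devices join training by giving each of them only a part of the global model. Its known guarantees stop at an error floor. In the analysis of Zhou, Lan, Venkataramani and Ding, the floor has order $(N/\Gamma)L^2\delta^2\|\theta\|^2$, where $N$ is the number of clients, $\Gamma$ the minimum coverage index and $\delta^2$ the model reduction noise. We give a rule for choosing and aggregating submodels that lowers this floor without enlarging the submodels or the clients' work per round. For smooth losses it removes the factor $N/\Gamma$, which we show is unavoidable for parameter-wise averaging. For losses with a Lipschitz $r$-th derivative it replaces $\delta^2$ by $\delta^{2r}$. For analytic losses the floor is exponentially small in the size of the smallest submodel, at any reduction ratio. A lower bound for all algorithms shows that, for each fixed $r$, our floor is minimax optimal up to a constant factor.

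## 1 Introduction

Federated learning trains one model on data that stay with many clients [2]. Many clients cannot store or train the whole model. Methods such as HeteroFL [3] and FedRolex [4] therefore send each client a submodel and average each parameter over the clients that hold it.

Zhou et al. [1] gave a general analysis of this procedure. Suppose that in every round the masks $m_{q,n}$ satisfy

$$\|\theta_q-\theta_q\odot m_{q,n}\|^2\le\delta^2\|\theta_q\|^2,\qquad\text{each parameter lies in at least }\Gamma\ge1\text{ masks}.\tag{1}$$

For $L$-smooth losses with bounded gradients and IID data, their main theorem states that

$$\frac1Q\sum_q\mathbb E\|\nabla F(\theta_q)\|^2\le O\Big(\frac1{\sqrt Q}\Big)+\frac N\Gamma\cdot3L^2\delta^2\cdot\frac1Q\sum_q\mathbb E\|\theta_q\|^2.\tag{2}$$

We call the last term the *error floor*, since more rounds do not reduce it. They leave open how to design masks that balance $\delta$ against $\Gamma$. We ask two questions: *given the capacities of the clients, how low can the floor be?* And *which algorithm reaches it?*

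The answer depends on the smoothness of the loss. Our server draws submodels of several sizes and combines the updates with signed weights, which extrapolates from small models to the full one. We prove the following.

- **Smooth losses.** Bound (2) holds without the factor $N/\Gamma$ and without bounded gradients, using submodels no larger than the given ones (Corollary 1). Parameter-wise averaging cannot achieve this (Proposition 1).
- **Smoothness of order $r$.** The floor has order $\delta^{2r}$, also for non-IID data and unequal capacities (Theorem 1, Corollary 2). It is zero for quadratic losses.
- **Analytic losses.** The floor is exponentially small in the number of parameters that the weakest client can hold (Theorem 2).
- **Optimality.** No algorithm improves the worst-case order-$r$ floor by more than a factor depending only on $r$ (Theorem 3).

## 2 Background

**Standard Federated Learning.** The objective is $F=\sum_{n=1}^Nw_nF_n$ on $\mathbb R^d$, where $w_n\ge0$, $\sum_nw_n=1$, and $F_n$ is the expected loss of client $n$. In each of $Q$ rounds, FedAvg [2] has every client take $T$ stochastic gradient steps of size $\gamma$, and then averages the results. By *IID data* we mean that $F_n=F$ for all $n$. In that case any weights give the same objective, so they may be chosen anew in each round.

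**Parameter-wise Averaging.** In the algorithm of [1], client $n$ starts from $\theta_q\odot m_{q,n}$, where $m_{q,n}\in\{0,1\}^d$, and updates only the coordinates in its mask. Each coordinate of $\theta_{q+1}$ is the average of that coordinate over the clients that hold it.

## 3 Related Work

**Convergence of Heterogeneous FL.** The closest work is [1]. Wang et al. [5] obtain a rate $O(1/\sqrt{\Gamma TQ})$ for arbitrarily assigned submodels. FIARSE [6] treats partial participation, with a floor of order $N\delta^2\|\theta\|^2$ for a gradient-level version of $\delta$. FedFIbOS [7] keeps this form and selects masks to reduce the coefficient. The bound for CA-HFP [8] also has a term quadratic in the pruning error.

Deng, Qiao and Mahdavi [9] prove convergence for a masked surrogate objective, with a residual error for $F$ itself. They also point out that (2) can be vacuous, because $\|\theta_q\|$ is uncontrolled. Shulgin and Richtárik [10] show that independent subnetwork training has an irreducible bias even on quadratics. We know of no earlier floor of higher order in $\delta$ for general losses of a given smoothness, and of no lower bound that applies to all algorithms.

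**Pruning and Sparse Training.** Dynamic pruning with feedback [11] updates a dense model with full gradients taken at a pruned one. Top-KAST [12] computes gradients on a set slightly larger than the set of active weights. Our first-order design is a randomized federated version of these ideas, with inverse-probability weights.

**Extrapolation and Debiasing.** Genans and Scornet [13] debias SGD with missing covariates by deleting further entries and applying Richardson extrapolation. Theirs is the closest use of extrapolation that we know. They mask data, and they expand the bias in the missingness probabilities. We mask parameters under a hard cap on the model size, and we need bounds that are dimension-free at every reduction ratio.

Several of our tools are classical. Lemma 1 is a form of Minsky–Papert symmetrization [14]. The change of variable behind Theorem 2 follows Barvinok's interpolation method [15]. The server step uses Robinson's normal map [16], and Lemma 4 follows the usual analysis of biased SGD [17].

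## 4 Methodology

### 4.1 Problem Formulation for FL with Extrapolated Submodels

Client $n$ has a capacity $k_n\le d$ and can train only submodels with at most $k_n$ parameters. We write $\theta[S]$ for $\theta$ with the coordinates outside $S$ set to zero.

**Extrapolation weights.** For an integer $r\ge1$ and $p\in(0,1]$, let

$$\lambda_a(r,p)=\prod_{b\in[r]\setminus\{a\}}\frac{r/p-b}{a-b}\quad(a\in[r]),\qquad\Lambda(r,p)=\sum_{a=1}^r|\lambda_a(r,p)|.$$

These are Lagrange weights. For every polynomial $f$ of degree less than $r$ (see Appendix A.1),

$$f(1)=\sum_{a=1}^r\lambda_a(r,p)f(ap/r),\qquad\Lambda(r,p)\le(2e/p)^{r-1},\qquad\Lambda(r,1)=1.\tag{3}$$

**Designs.** A *design* for client $n$ has two parts:

- integers $c\ge0$ and $r,s\ge1$ with $c+rs\le k_n$;
- a *scale rule*, which is a finite list of scales $t_a\in[0,1]$ and real weights $\mu_a$ summing to $1$.

The *standard rule* with parameter $h\in(0,1]$ is $t_a=ah/r$ and $\mu_a=\lambda_a(r,h)$ for $a\in[r]$. When $r=1$ we also allow $h=0$, meaning $t_1=0$ and $\mu_1=1$.

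Given the global model $\theta$, the *core* $C$ consists of its $c$ largest coordinates in magnitude. The *tail* $U$ consists of the other $u=d-c$ coordinates. Put

$$p=\frac{rs}u,\quad\tau=\|\theta[U]\|,\quad\lambda_\ell=\lambda_\ell(r,p),\quad\Lambda=\Lambda(r,p),\quad M=\sum_a|\mu_a|,\quad\omega=\frac{\Lambda Mr}p.$$

**Algorithm 1.** Fix $R\in(0,\infty]$. Let $\mathcal B$ be the closed ball of radius $R$ about the origin, and let $\Pi$ be the projection onto it. Start from $y_0=\theta_0\in\mathcal B$. In round $q=0,\dots,Q-1$, set $\theta=\theta_q=\Pi y_q$ and choose the designs, which may depend on the past. Steps 1–3 run independently for each client.

1. Draw $\ell\in[r]$ with probability $|\lambda_\ell|/\Lambda$ and, independently, $a$ with probability $|\mu_a|/M$. Draw a uniform subset $S\subseteq U$ of size $\ell s$.
2. Send the mask $m=\mathbf 1_{C\cup S}$ and the submodel $x=\theta[C]+t_a\theta[S]$.
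3. The client starts at $x_0=x$ and runs $x_{t+1}=x_t-\gamma\,m\odot\nabla F_n(x_t,\xi_t)$ for $T$ steps. It returns the mean $\bar g_n$ of its $T$ masked gradients.
4. For each client the server forms the diagonal matrices
$$D_S=\operatorname{diag}\Big(\mathbf 1_C+\frac u{|S|}\mathbf 1_S\Big),\qquad W_n=\Lambda M\operatorname{sign}(\lambda_\ell\mu_a)D_S.$$
It then sets
$$y_{q+1}=y_q-\eta\Big(\sum_nw_nW_n\bar g_n+19L(y_q-\theta_q)\Big).$$

Note that $\|W_n\|\le\omega$. A client with $k_n=d$ may instead use the *full design*: $x=\theta$, $m=\mathbf 1$, $W_n=I$, with $\tau=0$ and $\omega=p=r=1$. Clients of weight zero are idle and are omitted from all sums and maxima.

Each client trains one submodel per round, by the same local procedure as in [1]. When $h=1$, that submodel is exactly $\theta\odot m$. With full designs, $R=\infty$ and $\eta=\gamma T$, Algorithm 1 is FedAvg.

### 4.2 Notations and Assumptions

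**Assumption 1** (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz on $\mathbb R^d$, and $\Delta=F(\theta_0)-\inf F$ is finite.

**Assumption 2** (Gradient Noise). Samples are drawn independently. For all $x$ and $n$, the stochastic gradient $\nabla F_n(x,\xi)$ has mean $\nabla F_n(x)$, and $\mathbb E\|\nabla F_n(x,\xi)-\nabla F_n(x)\|^2\le\sigma^2$.

**Assumption 3** (Heterogeneity and Radius). On $\mathcal B$ we have $\|\nabla F_n-\nabla F\|\le\zeta$ for all $n$. If $R<\infty$, we also require $\langle\nabla F(\theta),\theta\rangle\ge0$ whenever $\|\theta\|=R$.

The setting of [1] is $R=\infty$. IID data give $\zeta=0$, and a uniform bound $G$ on the second moments of the gradients gives $\zeta=2\sqrt G$. Unlike the non-IID analysis of [1], we do not assume that the clients covering a parameter estimate its global gradient without bias.

A finite $R$ is optional and serves to remove $\|\theta_q\|$ from the bounds. Every large enough $R$ is admissible if $F$ is strongly convex, or if it is a Lipschitz loss plus weight decay.

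We say that the losses have *smoothness of order $r$ with constant $L_r$* if, for all $n$ and all $x,x'\in\mathcal B$,

$$\|\nabla F_n(x')-P(x')\|\le\frac{L_r}{r!}\|x'-x\|^r,\tag{4}$$

where $P$ is the Taylor polynomial of $\nabla F_n$ at $x$ of degree $r-1$. This holds when $D^rF_n$ is $L_r$-Lipschitz in operator norm. We take $L_1=L$, so order $1$ needs no further assumption.

We write $\operatorname{avg}Z_q=\frac1Q\sum_{q<Q}\mathbb EZ_q$ and $\mathrm{Err}_Q=\operatorname{avg}\|\nabla F(\theta_q)\|^2$. We also put

$$V_q=\zeta+\frac\sigma{\sqrt T}+L\max_n\tau_{q,n},\qquad V=\zeta+\frac\sigma{\sqrt T}+LR\ \ge V_q.$$

The round index is suppressed on the other design quantities.

### 4.3 Convergence Analysis

Let $\Omega$ be a constant such that $\sum_nw_n^2\omega_n^2\le\Omega$ in every round. Throughout, the step sizes $\eta>0$ and $\gamma\ge0$ satisfy

$$3000L(1+\Omega)\eta\le1,\qquad15NL(\gamma T)^2\le\eta.\tag{5}$$

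**Theorem 1.** *Under Assumptions 1–3, let client $n$ use order $r_n$ and the standard rule with parameter $h_n$, and suppose (4) holds for these orders. Then*

$$\mathrm{Err}_Q\le\frac{3\Delta}{\eta Q}+200L\eta\Omega\operatorname{avg}V_q^2+\frac32\operatorname{avg}\beta_q^2,\tag{6}$$

*where*

$$\beta_q=\sum_nw_n\kappa_n\frac{L_{r_n}\tau_{q,n}^{r_n}}{r_n!},\qquad\kappa_n=1+\Lambda_nM_nh_n^{r_n}.$$

*Clients with the full design are allowed and contribute $0$ to $\beta_q$. The following choices are available.*

| Scale parameter | Bound on $\kappa$ | Bound on $\omega$ |
|---|---|---|
| $r=1,\ h=0$ | $1$ | $1/p$ |
| $h=1$ | $1+(2e/p)^{r-1}$ | $(r/p)(2e/p)^{r-1}$ |
| $h=(p/(4e^2))^{r-1}$ | $2$ | $(r/p)(4e^2/p)^{r(r-1)}$ |

The first row gives a direct improvement of (2).

**Corollary 1** (IID data, smoothness only). *Let Assumptions 1–3 hold with IID data. Suppose that some reduction policy provides, for each $\theta_q$, masks that satisfy (1). Then there are designs and weights, with no submodel larger than the corresponding mask, such that*

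$$\mathrm{Err}_Q\le\frac{3\Delta}{\eta Q}+\frac{400L\eta\Omega\sigma^2}T+(3+800L\eta\Omega)\,L^2\delta^2\operatorname{avg}\|\theta_q\|^2\tag{7}$$

*with $\Omega=4N/\Gamma^2$. If $\gamma=0$, so that clients return minibatch gradients, one may take $\Omega=2/\Gamma$.*

**Corollary 2** (Non-IID data, any order). *Let Assumptions 1–3 hold. For each client with $k_n<d$, suppose that in every round some mask $m$ of size at most $k_n$ has $\|\theta_q-\theta_q\odot m\|\le\delta_n\|\theta_q\|$, where $\delta_n\le1$. Choose an order $1\le r_n\le\delta_n^2k_n$ for which (4) holds. For clients with $k_n=d$, put $\delta_n=0$ and $r_n=1$.*

*Then there are designs with $\tau_{q,n}\le\sqrt2\delta_n\|\theta_q\|$ and $\kappa_n\le2$, and with $\omega_n$ bounded in terms of $r_n$ and $\delta_n^2k_n/d$ alone. For a common $\delta$ and $r$, the floor in (6) is at most*

$$6\cdot2^r\,(L_r/r!)^2\,\delta^{2r}\operatorname{avg}\|\theta_q\|^{2r}.$$

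*If $R<\infty$ and $\eta=1/(3000L(1+\Omega)\sqrt Q)$, then*

$$\mathrm{Err}_Q\le\frac{9000L\Delta(1+\Omega)+V^2}{\sqrt Q}+6\Big(\sum_nw_n\frac{L_{r_n}(\sqrt2\delta_nR)^{r_n}}{r_n!}\Big)^2.\tag{8}$$

Magnitude pruning always meets the mask hypothesis with $\delta_n^2=1-k_n/d$.

Raising the order in (8) need not help when $\delta_nR$ is large. For analytic losses, a different scale rule removes this restriction.

**Theorem 2.** *Let Assumptions 1–3 hold with $R<\infty$. Suppose that, for some $0<\varrho\le R$, each $\nabla F_n$ extends from $\mathcal B$ to a holomorphic map on $\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal B)<\varrho\}$ of norm at most $K$. Put $k=\min_nk_n$ and $\vartheta=e^{-2R/\varrho}$.*

*For every integer $1\le J\le k/2$ there are designs with $\Omega=(36d/k)^{8J}$ such that $\eta=1/(6000L\Omega\sqrt Q)$ gives*

$$\mathrm{Err}_Q\le\frac{18000L\Delta\Omega+V^2}{\sqrt Q}+\frac{24K^2}{\vartheta^2}e^{-\vartheta J/2}.\tag{9}$$

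*In particular, the floor can be made at most $24K^2\vartheta^{-2}e^{-\vartheta(k-1)/4}$. Any accuracy $\epsilon$ above twice this value is reached in a number of rounds polynomial in $1/\epsilon$, of degree $2+32\vartheta^{-1}\log(36d/k)$.*

The next theorem shows that the floor in (8) is optimal. Call a randomized algorithm *capacity-limited* if it learns about $F_n$ only through exact values and full gradients at points with at most $k_n$ nonzero coordinates. It may make any number of adaptive queries and may output any point of $\mathbb R^d$.

**Theorem 3.** *Fix $r\ge1$, constants $L_1=L>0$ and $L_2,\dots,L_r\ge0$, a radius $R<\infty$, weights $w_n$ and capacities $k_n$. Put*

$$\delta_n=\sqrt{1-k_n/d},\qquad\mathcal E=\sum_nw_n\min_{1\le j\le r}\frac{L_j(\delta_nR)^j}{j!}.$$

*There are two instances with strongly convex losses, satisfying Assumptions 1–3 with $\sigma=0$ and (4) for all orders $j\le r$, with the following property. The output $\hat\theta$ of any capacity-limited algorithm satisfies, on at least one of them,*

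$$\mathbb E\|\nabla F(\hat\theta)\|\ge\frac{\mathcal E}{36(r+1)6^r}.$$

*Conversely, suppose each $k_n$ equals $d$ or lies in $[2r,d-2r]$. On every instance satisfying Assumptions 1–3 and (4) for $j\le r$, Algorithm 1 achieves*

$$\limsup_{Q\to\infty}\sqrt{\mathrm{Err}_Q}\le\sqrt6\cdot2^{r/2}\,\mathcal E.$$

**Proof outline.** Complete proofs are in Appendix A. Lemmas 1–3 concern one client in one round, conditionally on the past. Let $\mathbb E_j$ denote the average over subsets $S\subseteq U$ of size $j$. We first show that extrapolation in the submodel size is exact for polynomials.

**Lemma 1.** *For every polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree less than $r$ and every real $t$,*

$$\sum_{\ell=1}^r\lambda_\ell\,\mathbb E_{\ell s}\big[D_SP(\theta[C]+t\theta[S])\big]=P(\theta[C]+t\theta[U]).$$

Only the Taylor remainder can therefore cause bias. In bounding it, the large weight $u/|S|$ is offset by the small norm of $\theta[S]$. This cancellation is why coverage leaves the floor.

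**Lemma 2.** *Suppose (4) holds, and let $P$ be the Taylor polynomial of $\nabla F_n$ at $\theta[C]$ of degree $r-1$. For any scale rule,*

$$\Big\|\mathbb E[W_n\nabla F_n(x)]-\sum_a\mu_aP(\theta[C]+t_a\theta[U])\Big\|\le\Lambda\Big(\sum_a|\mu_a|t_a^r\Big)\frac{L_r\tau^r}{r!}.$$

We next control local training without a gradient bound.

**Lemma 3.** *Under Assumptions 1–3, let $\gamma LT\le1/2$ and $Y=\|\nabla F(\theta_q)\|+V_q$. Then*

$$\|\mathbb E[W_n\bar g_n]-\mathbb E[W_n\nabla F_n(x)]\|\le2\gamma LT\omega Y,\qquad\mathbb E\|W_n\bar g_n\|^2\le4\omega^2Y^2.$$

*If $\gamma=0$ and the design is full or has $r=1$ and $h=0$, then $\mathbb E\|W_n\bar g_n\|^2\le Y^2/p$.*

A descent argument then turns any bound on the bias into a convergence bound.

**Lemma 4.** *Under Assumptions 1–3 and (5), inequality (6) holds for arbitrary designs, provided that*

$$\beta_q\ge\sum_nw_n\big\|\mathbb E[W_n\nabla F_n(x)\mid\text{past}]-\nabla F_n(\theta_q)\big\|.$$

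*If the last case of Lemma 3 applies to every client, it suffices that $\Omega\ge\sum_nw_n^2/p_n$.*

Finally, any family of masks can be exchanged for one with a common core, at the cost of a factor $2$ in noise and in coverage.

**Lemma 5.** *Let $m_1,\dots,m_N$ satisfy (1) at $\theta$, and suppose they are not all full. Write $|m_n|$ for the size of $m_n$. There is a core size $c\le\min_n|m_n|$ such that*

$$\tau^2\le2\delta^2\|\theta\|^2,\qquad\sum_n\frac{|m_n|-c}{d-c}\ge\frac\Gamma2.$$

## 5 Interpreting and Applying the Results

**Discussion on the minimum coverage index.** For large $Q$, condition (5) permits the step size of [1], namely $\eta=\gamma T=1/\sqrt Q$. Bound (7) then reads

$$\frac{3\Delta}{\sqrt Q}+\frac{1600LN\sigma^2}{\Gamma^2T\sqrt Q}+(3+o(1))L^2\delta^2\operatorname{avg}\|\theta_q\|^2.$$

The first two terms have the same order as in [1], and the floor has lost the factor $N/\Gamma$. Each bound is evaluated along the iterates of its own algorithm. Coverage now affects only the speed of convergence.

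With $\gamma=0$ and $\eta=\min\{1/(9000L),\sqrt{\Delta\Gamma T/(L\sigma^2Q)}\}$, the first two terms of (7) become $O\big(L\Delta/Q+\sqrt{L\Delta\sigma^2/(\Gamma TQ)}\big)$. This is the rate of [5], here with an absolute implied constant.

**Discussion on model reduction noise.** Under smoothness alone, Theorem 3 shows that the minimax gradient norm is $\Theta(LR\sum_nw_n\delta_n)$. The order $\delta^2$ in (2) is thus optimal for that class, and any improvement needs more regularity. Theorem 3 quantifies what each further derivative gains.

**Discussion for the non-IID case.** The heterogeneity $\zeta$ appears only in terms that vanish as $Q$ grows. Each client contributes to the bias in proportion to its weight, and each may use its own order.

**Applying the results.** The bounds answer the design question of [1] at the level of the worst-case floor. Each client should keep the largest parameters and spend its remaining capacity on a random part of the tail. The server should reweight that part and, for smoother losses, extrapolate over its size.

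## 6 Examples

**Parameter-wise averaging.** The factor $N/\Gamma$ in (2) belongs to the algorithm, so a sharper analysis could not remove it.

**Proposition 1.** *Let $N/\Gamma\ge2$ be an integer and let $\delta\in(0,1)$. There are a strongly convex $L$-smooth quadratic $F$, a unit vector $\theta^\circ$, and masks satisfying (1) at $\theta^\circ$ with the following property. With IID data, exact gradients, $T=1$ and any step size, parameter-wise averaging started at $\theta^\circ$ never moves, although*

$$\|\nabla F(\theta^\circ)\|^2\ge\frac1{16}\Big(\frac N\Gamma-1\Big)L^2\delta^2(1-\delta^2).$$

**Quadratic losses.** Let $4$ divide $d$, and take $k_n=d/2$, $c=0$, $r=2$, $s=d/4$ and $h=1$. Then $(\lambda_1,\lambda_2)=(-2,3)$. In expectation, the server uses three times the half-size estimate minus twice the quarter-size estimate. Since $L_2=0$, this is unbiased. For strongly convex quadratics, Theorem 1 with a large finite $R$ gives $\mathrm{Err}_Q=O(1/\sqrt Q)$ with no floor. The bias found in [10] can thus be avoided by changing how submodels are sampled and aggregated.

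**Logistic regression.** Let $F_n(\theta)=\mathbb E\log(1+e^{-a^\top\theta})+\|\theta\|^2/(2R)$ with $R\ge1$. The signed features satisfy $\|a\|\le1$ and may have a different law at each client. Then $\nabla F_n(\theta)=\theta/R-\mathbb E[a/(1+e^{a^\top\theta})]$, so Assumption 3 holds with radius $R$. Since $|1+e^z|\ge1$ for $|\operatorname{Im}z|\le1$, Theorem 2 applies with $\varrho=1$ and $K=3$ in every dimension. For fixed $R$ and $k/d$, the floor decays exponentially in $d$.

**Limitations.** The results are theoretical, and we report no experiments. We assume full participation and masks chosen coordinate by coordinate. The constants are not optimized, and $\Omega$ grows quickly with the order. Theorem 2 is informative only when $k$ is large compared with $e^{2R/\varrho}$, and its polynomial can have very high degree. Theorem 3 proves optimality of the floor for fixed $r$. It does not address the number of rounds or the exponent in Theorem 2.

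## 7 Conclusion

For each fixed order of smoothness, we determined the minimax error floor of federated learning with capacity-limited clients, up to a constant factor. Magnitude pruning, random sampling of the tail and signed aggregation together attain it. The floor does not depend on the coverage index, vanishes for quadratic losses, and is exponentially small in the submodel size for analytic losses. The optimal number of rounds at higher orders remains open.

## Appendix A Proof of Theorems

### A.1 Preliminaries

The identity in (3) is Lagrange interpolation at the nodes $ap/r$, evaluated at $1$. If $p=1$, the last node is $1$, so $\Lambda(r,1)=1$. In general $|r/p-b|\le r/p$ and $\prod_{b\ne a}|a-b|=(a-1)!(r-a)!$. Hence

$$\Lambda(r,p)\le\Big(\frac2p\Big)^{r-1}\frac{r^{r-1}}{(r-1)!}=\Big(\frac2p\Big)^{r-1}\prod_{i=1}^{r-1}\Big(1+\frac1i\Big)^i\le\Big(\frac{2e}p\Big)^{r-1}.$$

A tail coordinate lies in a uniform $j$-subset of $U$ with probability $j/u$. So for any fixed vector $v$,

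$$\mathbb E_j\|D_Sv\|^2=\|v[C]\|^2+\frac uj\|v[U]\|^2\le\frac uj\|v\|^2,\qquad\mathbb E_j\|\theta[S]\|^2=\frac ju\tau^2.\tag{10}$$

For $t\in[0,1]$ and $S\subseteq U$, the point $\theta[C]+t\theta[S]$ lies in $\mathcal B$ and is within distance $\tau$ of $\theta$.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Fix a coordinate $i$. As a function of $S$, the value $P_i(\theta[C]+t\theta[S])$ is a linear combination of indicators $\mathbf 1\{I\subseteq S\}$ with $I\subseteq U$ and $|I|<r$. For $1\le j\le u$,

$$\mathbb E_j\big[(D_S)_{ii}\mathbf 1\{I\subseteq S\}\big]=\begin{cases}\displaystyle\prod_{b=0}^{|I|-1}\frac{j-b}{u-b},&i\in C,\\[3mm]\displaystyle\prod_{b=1}^{|I\cup\{i\}|-1}\frac{j-b}{u-b},&i\in U.\end{cases}$$

In the second case, the weight $u/j$ has cancelled the factor $b=0$ of $\Pr(I\cup\{i\}\subseteq S)$. Both expressions are polynomials in $j/u$ of degree less than $r$, and both equal $1$ at $j/u=1$.

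The sizes $j=\ell s$ correspond to $j/u=\ell p/r$. By (3), the weighted sum replaces every indicator by $1$, which is its value at $S=U$. ∎

**Proof of Lemma 2.** By the sampling rule,

$$\mathbb E[W_n\nabla F_n(x)]=\sum_{a,\ell}\mu_a\lambda_\ell\,\mathbb E_{\ell s}\big[D_S\nabla F_n(\theta[C]+t_a\theta[S])\big].$$

Write $\nabla F_n=P+\mathcal R$. Lemma 1 evaluates the contribution of $P$.

For the remainder, put $\mathcal R_S=\mathcal R(\theta[C]+t\theta[S])$. By (4), (10) and $\|\theta[S]\|\le\tau$,

$$\mathbb E_j\|\mathcal R_S\|^2\le\Big(\frac{L_rt^r}{r!}\Big)^2\tau^{2r-2}\,\mathbb E_j\|\theta[S]\|^2=\frac ju\Big(\frac{L_rt^r\tau^r}{r!}\Big)^2.$$

For a unit vector $v$, Cauchy–Schwarz and (10) give

$$\langle v,\mathbb E_j[D_S\mathcal R_S]\rangle\le\big(\mathbb E_j\|D_Sv\|^2\big)^{1/2}\big(\mathbb E_j\|\mathcal R_S\|^2\big)^{1/2}\le\frac{L_rt^r\tau^r}{r!}.$$

The same bound therefore holds for $\|\mathbb E_j[D_S\mathcal R_S]\|$. Summing with the weights $|\mu_a\lambda_\ell|$ proves the lemma. ∎

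**Proof of Lemma 3.** Condition also on $(\ell,a,S)$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Since $\|x-\theta\|\le\tau$, Assumptions 1 and 3 give

$$\|\nabla F_n(x)\|+\sigma/\sqrt T\le Y.$$

Split the $t$-th masked gradient as $m\odot\nabla F_n(x)+\nu_t+\phi_t$, where

$$\nu_t=m\odot\big(\nabla F_n(x_t,\xi_t)-\nabla F_n(x_t)\big),\qquad\phi_t=m\odot\big(\nabla F_n(x_t)-\nabla F_n(x)\big).$$

The $\nu_t$ are martingale differences, so each of their partial sums has $L^2$ norm at most $\sigma\sqrt T$. Let $\rho=\max_{t<T}\|x_t-x\|_{L^2}$, which is finite. Then $\|\phi_t\|_{L^2}\le L\rho$.

Summing the local steps gives $\rho\le\gamma TY+\gamma TL\rho$. Hence $L\rho\le2\gamma LTY\le Y$. It follows that

$$\|\mathbb E\bar g_n-m\odot\nabla F_n(x)\|\le2\gamma LTY,\qquad\|\bar g_n\|_{L^2}\le2Y.$$

The matrix $W_n$ is supported on the mask and has norm at most $\omega$. Multiplying by it and averaging over $(\ell,a,S)$ gives the first two claims.

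Now let $\gamma=0$, $r=1$ and $h=0$. Every gradient is then evaluated at $\theta[C]$. Thus $W_n\bar g_n=D_S\hat g$, where the unmasked minibatch gradient $\hat g$ is independent of $S$ and satisfies $\mathbb E\|\hat g\|^2\le Y^2$. Inequality (10) gives the last claim. For the full design with $\gamma=0$ it is immediate. ∎

**Proof of Lemma 4.** Define

$$\Phi(y)=F(y)+\frac{19L}2\|y-\Pi y\|^2.$$

Its gradient is $\nabla F(y)+19L(y-\Pi y)$. Since $I-\Pi$ is nonexpansive, $\Phi$ is $20L$-smooth. Also $\Phi(y_0)-\inf\Phi\le\Delta$.

Fix a round, condition on the past, and write $y=y_q$ and $\theta=\theta_q$. Put

$$H=\nabla F(\theta)+19L(y-\theta),\qquad X=\|H\|.$$

If $y\ne\theta$, then $\|\theta\|=R$ and $y-\theta$ is a positive multiple of $\theta$. So Assumption 3 gives $X^2\ge\|\nabla F(\theta)\|^2+(19L)^2\|y-\theta\|^2$ in all cases. Therefore

$$\|\nabla F(\theta)\|\le X,\qquad\|\nabla\Phi(y)-H\|\le L\|y-\theta\|\le X/19.\tag{11}$$

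*Bias and variance.* Let $g=\sum_nw_nW_n\bar g_n$, $\varepsilon=\mathbb Eg-\nabla F(\theta)$ and $Z=X^2+V_q^2$. Then $Y^2\le2Z$. Condition (5) implies $\gamma LT\le1/2$. By Lemma 3 and $\sum_nw_n\omega_n\le\sqrt{N\Omega}$,

$$\|\varepsilon\|\le\beta_q+2\gamma LT\sqrt{N\Omega}\,Y.$$

Apply $(a+b)^2\le\frac{11}{10}a^2+11b^2$ and (5) to this bound. For the variance, use Lemma 3 and the independence of the clients. This gives

$$\|\varepsilon\|^2\le\tfrac{11}{10}\beta_q^2+6L\eta\Omega Z,\qquad\mathbb E\|g-\mathbb Eg\|^2\le8\Omega Z.\tag{12}$$

In the last case of Lemma 3 we have $\|\varepsilon\|\le\beta_q$, and (12) holds whenever $\Omega\ge\sum_nw_n^2/p_n$.

*Descent.* By (11),

$$\langle\nabla\Phi(y),H+\varepsilon\rangle\ge\tfrac{18}{19}X^2-\tfrac{20}{19}X\|\varepsilon\|\ge\tfrac9{19}\Big(X^2-\tfrac{100}{81}\|\varepsilon\|^2\Big).$$

Since $y_{q+1}=y-\eta(H+\varepsilon+g-\mathbb Eg)$, smoothness of $\Phi$ gives

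$$\mathbb E\Phi(y_{q+1})\le\Phi(y)-\eta\langle\nabla\Phi(y),H+\varepsilon\rangle+10L\eta^2\big(2X^2+2\|\varepsilon\|^2+8\Omega Z\big).$$

By (5), we have $\frac{100}{81}+43L\eta\le\frac54$ and $177L\eta(1+\Omega)\le\frac1{12}$. Together with (12), this yields

$$\begin{aligned}\frac{19}{9\eta}\big(\Phi(y)-\mathbb E\Phi(y_{q+1})\big)&\ge(1-43L\eta)X^2-\tfrac54\|\varepsilon\|^2-169L\eta\Omega Z\\&\ge\tfrac{11}{12}X^2-\tfrac{11}8\beta_q^2-177L\eta\Omega V_q^2.\end{aligned}$$

Multiply by $12/11$, use $X\ge\|\nabla F(\theta_q)\|$, take expectations and average over $q$. The left side telescopes, and (6) follows. ∎

**Proof of Lemma 5.** Let $z_n=d-|m_n|$ and $z=\max_nz_n\ge1$. Let $Z$ be the set of the $z$ smallest coordinates of $\theta$ in magnitude. Some client drops $z$ coordinates, so (1) gives $\|\theta[Z]\|^2\le\delta^2\|\theta\|^2$.

Suppose client $n$ keeps $a_n$ coordinates of $Z$ and drops $b_n$ coordinates outside $Z$. Then $z_n=z-a_n+b_n$, and coverage gives $\sum_na_n\ge\Gamma z$.

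Let $b=\max_nb_n$, so that $b\le\min\{z,d-z\}$. Some client drops $b$ coordinates outside $Z$. Hence the $b$ smallest coordinates outside $Z$ also have squared norm at most $\delta^2\|\theta\|^2$.

Take $u=z+b\le2z$ and $c=d-u$. Then $\tau^2\le2\delta^2\|\theta\|^2$, and

$$|m_n|-c=u-z_n=a_n+b-b_n\ge a_n\ge0.$$

Summing gives $\sum_n(|m_n|-c)\ge\Gamma z\ge\Gamma u/2$. ∎

### A.3 Proof of the Main Results

**Proof of Theorem 1.** Let $P$ be as in Lemma 2. The map $t\mapsto P(\theta[C]+t\theta[U])$ has degree less than $r$. For the standard rule, (3) therefore gives

$$\sum_a\mu_aP(\theta[C]+t_a\theta[U])=P(\theta).$$

This also holds for $r=1$ and $h=0$, since $P$ is then constant. By (4), $\|P(\theta)-\nabla F_n(\theta)\|\le L_r\tau^r/r!$. Since $t_a\le h$, Lemma 2 yields

$$\|\mathbb E[W_n\nabla F_n(x)]-\nabla F_n(\theta)\|\le(1+\Lambda Mh^r)\frac{L_r\tau^r}{r!}.$$

The full design has no bias. Lemma 4 now proves (6).

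The first two rows of the table follow from (3). For the third row, (3) gives $\Lambda Mh^r\le(4e^2/p)^{r-1}h=1$. Thus $\kappa\le2$ and $\omega\le(r/p)h^{-r}$. ∎

**Proof of Corollary 1.** In each round, apply Lemma 5 to the given masks. Give client $n$ the resulting core size $c$, with $r=1$, $h=0$ and $s_n=|m_{q,n}|-c$. Put $p_n=s_n/(d-c)$ and $w_n=p_n/\sum_ip_i$, so that clients with $s_n=0$ are idle. Since $\omega_n=1/p_n$ and $\sum_ip_i\ge\Gamma/2$,

$$\sum_nw_n^2\omega_n^2\le\frac{4N}{\Gamma^2},\qquad\sum_n\frac{w_n^2}{p_n}\le\frac2\Gamma.$$

If all masks are full, use full designs with equal weights. Both sums then equal $1/N$, and the same bounds hold.

In either case, $\beta_q^2\le2L^2\delta^2\|\theta_q\|^2$ and $V_q^2\le2\sigma^2/T+4L^2\delta^2\|\theta_q\|^2$. Substituting into (6) gives (7). The statement for $\gamma=0$ follows from the last sentence of Lemma 4. ∎

**Proof of Corollary 2.** Use the full design if $k_n=d$. Otherwise put $r=r_n$, $s=\lfloor\delta_n^2k_n/r\rfloor\ge1$ and $c=k_n-rs$. Then $\delta_n^2k_n/2\le rs\le\delta_n^2k_n$, so $p\ge\delta_n^2k_n/(2d)$.

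The tail consists of the $d-k_n$ smallest coordinates and the $rs$ smallest of the remaining $k_n$. The first group has squared norm at most $\delta_n^2\|\theta_q\|^2$ by hypothesis. The second has squared norm at most $(rs/k_n)\|\theta_q\|^2\le\delta_n^2\|\theta_q\|^2$. Thus $\tau_{q,n}^2\le2\delta_n^2\|\theta_q\|^2$.

Apply Theorem 1 with the third row of the table. For (8), also use $\|\theta_q\|\le R$ and $V_q\le V$. ∎

**Proof of Theorem 2.** Let $x,x'\in\mathcal B$ be distinct. The map $t\mapsto\nabla F_n(x+t(x'-x))$ extends holomorphically, with bound $K$, to the disc of radius $\varrho/\|x'-x\|$ about each $t\in[0,1]$. Cauchy's estimate and Taylor's formula give (4) with $L_r=Kr!/\varrho^r$.

*A change of variable.* Put $\alpha=\varrho/(2R)$, so that $\vartheta=e^{-1/\alpha}\le e^{-2}$. Define

$$\chi(z)=-\alpha\log\big(1-(1-\vartheta)z\big).$$

Then $\chi(1)=1$, and $0\le\chi(z)\le2\alpha z$ for $z\in[0,1/2]$.

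For $|z|\le1+\vartheta/2$ we have $|(1-\vartheta)z|\le1-\vartheta/2$. The argument of the logarithm thus has positive real part and modulus in $[\vartheta/2,2]$. Hence

$$-\alpha\log2\le\operatorname{Re}\chi(z)\le1+\alpha\log2,\qquad|\operatorname{Im}\chi(z)|\le\alpha\pi/2.$$

So $\chi(z)$ is at distance less than $2\alpha=\varrho/R$ from $[0,1]$. For $\theta\in\mathcal B$, the map $f(z)=\nabla F_n(\chi(z)\theta)$, defined through the extension, is therefore holomorphic near the disc $|z|\le1+\vartheta/2$. It is bounded there by $K$, and $f(1)=\nabla F_n(\theta)$.

*The design.* Every client uses $c=0$, $r=2J$ and $s=\lfloor k/(2J)\rfloor$. Then $p\ge p_0:=k/(2d)$ and $\tau\le R$. Put $h=p_0^2/(16e^3)$, and take the scale rule

$$z_a=ah/J,\qquad t_a=\chi(z_a),\qquad\mu_a=\lambda_a(J,h)\qquad(a\in[J]).$$

Note that $0\le t_a\le h\varrho/R\le1$.

*Extrapolation in size.* Apply Lemma 2, and then use (4) to replace $P(t_a\theta)$ by $\nabla F_n(t_a\theta)=f(z_a)$. With (3), this gives

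$$\Big\|\mathbb E[W_n\nabla F_n(x)]-\sum_a\mu_af(z_a)\Big\|\le(1+\Lambda)MKh^{2J}\le2K\Big(\frac{2e}{p_0}\Big)^{2J}\Big(\frac{2e}h\Big)^Jh^{2J}=2K\,2^{-J}.$$

*Extrapolation in scale.* The residue theorem gives Hermite's interpolation formula

$$f(1)-\sum_a\mu_af(z_a)=\frac1{2\pi i}\oint_{|z|=1+\vartheta/2}\frac{f(z)}{z-1}\prod_{a=1}^J\frac{1-z_a}{z-z_a}\,dz.$$

On the contour, $|z-1|\ge\vartheta/2$ and $|z-z_a|\ge(1-z_a)(1+\vartheta/2)$. The right side thus has norm at most $3K\vartheta^{-1}(1+\vartheta/2)^{-J}$.

Adding the two errors, we may take $\beta_q=4K\vartheta^{-1}(1+\vartheta/2)^{-J}$ in Lemma 4. Since $(1+\vartheta/2)^2\ge e^{\vartheta/2}$, we get $\frac32\beta_q^2\le24K^2\vartheta^{-2}e^{-\vartheta J/2}$.

*The weights.* By (3) and $J\le2^J$,

$$\omega\le2^J\Big(\frac{2e}{p_0}\Big)^{2J}\Big(\frac{2e}h\Big)^J=\Big(\frac{256e^6}{p_0^4}\Big)^J\le\Big(\frac{36d}k\Big)^{4J}.$$

So $\Omega=(36d/k)^{8J}$ is admissible, and Lemma 4 gives (9).

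The stated floor is the case $J=\lfloor k/2\rfloor$. For accuracy $\epsilon$, take the least $J\ge1$ for which the last term of (9) is at most $\epsilon/2$. Then $J\le k/2$ and

$$J\le1+2\vartheta^{-1}\max\{0,\log(48K^2\vartheta^{-2}/\epsilon)\}.$$

It suffices to take $Q\ge4(18000L\Delta\Omega+V^2)^2/\epsilon^2$, which gives the stated degree. ∎

### A.4 Proof of the Lower Bounds

**Proof of Theorem 3.** We hide a perturbation where no client can query.

*A bump function.* Let $\psi(y)=y_1\max\{0,1-\|y\|^2\}^{r+1}$ and $A=2(r+1)3^{r+1}$. The function $\psi$ is $C^r$, and $\partial_1\psi(0)=1$. It vanishes, with its first $r$ derivatives, for $\|y\|\ge1$.

For $\|y\|<1$ and a unit vector $v$, the polynomial

$$z\mapsto(y_1+zv_1)\big(1-\|y\|^2-2z\langle y,v\rangle-z^2\big)^{r+1}$$

has modulus at most $2\cdot3^{r+1}$ on $|z|=1$. Cauchy's estimate gives $|D^{j+1}\psi(y)[v,\dots,v]|\le Aj!$ for $j\le r$.

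By Banach's theorem [18], the operator norm of a symmetric multilinear form on a Euclidean space equals the supremum of its modulus over the tuples $(v,\dots,v)$ with $\|v\|=1$. Integrating along segments shows that $D^j\psi$ is $Aj!$-Lipschitz on $\mathbb R^d$ for $1\le j\le r$.

*Two instances.* Put

$$\theta^*=\frac R{2\sqrt d}\mathbf 1,\qquad\rho_n=\frac{\delta_nR}2,\qquad a_n=\min_{1\le j\le r}\frac{L_j\rho_n^j}{j!}.$$

Define

$$F_n^\pm(\theta)=\frac L4\|\theta-\theta^*\|^2\pm\frac{a_n\rho_n}{4A}\,\psi\Big(\frac{\theta-\theta^*}{\rho_n}\Big),$$

omitting the second term if $\rho_n=0$.

The $j$-th derivative of the second term is $(L_j/4)$-Lipschitz. So each $F_n^\pm$ is $(L/4)$-strongly convex, is $L$-smooth, and satisfies (4) for all $j\le r$. On the sphere $\|\theta\|=R$ the gradient equals $\frac L2(\theta-\theta^*)$, whose inner product with $\theta$ is positive. A finite $\zeta$ exists because $\mathcal B$ is compact. Hence Assumptions 1–3 hold.

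A point $x$ with at most $k_n$ nonzero coordinates satisfies $\|x-\theta^*\|^2\ge(d-k_n)R^2/(4d)=\rho_n^2$. Every permitted query therefore has the same answer in both instances, and $\hat\theta$ has the same law in both.

*No point is good for both.* Fix $\theta$ and put

$$y=\theta-\theta^*,\qquad\Sigma=\|\nabla F^+(\theta)\|+\|\nabla F^-(\theta)\|,\qquad\bar a=\sum_nw_na_n.$$

Adding the two gradients gives $\Sigma\ge L\|y\|$. Now subtract them and take the first coordinate. Since $\partial_1\psi(y/\rho_n)\ge1-A\|y\|/\rho_n$ and $a_n\le L\rho_n$,

$$\Sigma\ge\frac1{2A}\sum_{n:\rho_n>0}w_na_n\,\partial_1\psi(y/\rho_n)\ge\frac{\bar a}{2A}-\frac{L\|y\|}2.$$

The two inequalities give $\Sigma\ge\bar a/(3A)$. One of the instances thus has $\mathbb E\|\nabla F(\hat\theta)\|\ge\bar a/(6A)$. Since $\bar a\ge2^{-r}\mathcal E$, the lower bound follows.

*The converse.* If $2r\le k_n\le d-2r$, then $\delta_n^2k_n=k_n(d-k_n)/d\ge r$. Apply (8) with each $r_n$ attaining the minimum in $\mathcal E$, and let $Q\to\infty$. ∎

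**Proof of Proposition 1.** Let $B=N/\Gamma-1$. Use $B$ *private* coordinates $i\in[B]$ and $2^B$ *shared* coordinates $\nu\in\{0,1\}^B$. Let $\pi$ be the law of $B$ independent Bernoulli$(\delta^2)$ bits. Define the unit vector $\theta^\circ$ by $\theta_i^\circ=0$ and $\theta_\nu^\circ=\sqrt{\pi(\nu)}$.

Split the clients into groups $0,\dots,B$, each of size $\Gamma$. Group $0$ holds all shared coordinates. Group $i\ge1$ holds private coordinate $i$ and the shared coordinates with $\nu_i=0$. Every coordinate is covered at least $\Gamma$ times.

Group $0$ drops only zero entries of $\theta^\circ$. The part $v_i$ dropped by group $i$ has shared entries $\nu_i\sqrt{\pi(\nu)}$ and squared norm $\delta^2$. Thus (1) holds.

Let $u_i$ have zero private entries and shared entries

$$\frac{(\nu_i-\delta^2)\sqrt{\pi(\nu)}}{\delta\sqrt{1-\delta^2}}.$$

By independence of the bits, the $u_i$ are orthonormal, and $\langle u_i,v_i\rangle=\delta\sqrt{1-\delta^2}$. With $\mathbf e_i$ the private basis vectors, put

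$$H=\frac L2I+\frac L4\sum_{i=1}^B\big(\mathbf e_iu_i^\top+u_i\mathbf e_i^\top\big).$$

Its eigenvalues lie in $[L/4,3L/4]$.

Let $F(\theta)=\frac12\theta^\top H\theta-b^\top\theta$, where $b_j$ is the average of $(H(\theta^\circ\odot m_n))_j$ over the clients holding coordinate $j$. The averaged update at $\theta^\circ$ is then zero in every coordinate, so the algorithm never moves.

Only group $i$ holds private coordinate $i$. Therefore

$$\partial_iF(\theta^\circ)=(Hv_i)_i=\frac L4\,\delta\sqrt{1-\delta^2}.$$

Summing the squares over $i\in[B]$ proves the claim. ∎
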